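\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TL}{\mathrm{TL}}
\newcommand{\TT}{{(\TL|\TL)}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\Since}{\mathbin{\mathsf{Since}}}
\newcommand{\PREV}{{\bullet}}
\newcommand{\TRUE}{\mathit{true}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\trzy}{\mathbf{3}}
\newcommand{\cea}{{\em cea\/}}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\latch}{latch}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\supp}{supp}

\title{The Stochastic Processes of the Temporal Calculus of Conditionals:\\
Characterization, Normal Form and Decidability}
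\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporal calculus $\TT$ of Tyszkiewicz, Hoffmann and Ramer, a
conditional event is the process of truth values that a pair of past tense
formulas takes along independent repetitions of a finite experiment. We
determine which processes arise in this way, up to equality in law and with
the experiment chosen freely. They are exactly the projections of finite
Markov chains with a loop in every ergodic class. Among all projections of
finite Markov chains they are singled out by a property of the law alone,
which we call stuttering. For chains with rational probabilities, deciding
this property is $\PSPACE$-complete.

The proof yields a normal form. Every temporal conditional event has the same
law as one, over another experiment, in which $\mathsf{Since}$ is never nested.
If the event is a projection of a chain with one ergodic class, a single
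$\mathsf{Since}$ subformula suffices. So the known embedding of the product
space conditional event algebra into $\TT$ has a converse on the level of laws,
once the arguments of simple conditionals may refer to a bounded number of
recent trials.
\end{abstract}

\tableofcontents

\section{Preliminaries and statement of the problem}

\subsection{The problem of temporal processes}

A conditional event algebra (\cea) treats ``$a$ given $b$'' as an object that
can be combined with others and assigned a probability. The product space
\cea{} $\PS$ \cite{Goo94}, anticipated by van Fraassen \cite{Fra76}, does so by
repeating the experiment until $b$ happens. Tyszkiewicz, Ramer and Hoffmann
\cite{TRH01} allowed every rule for reading repeated trials that can be written
in the temporal logic of the past. In their calculus $\TT$ a conditional event
is a stochastic process, generated by a counter-free Moore machine from
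independent trials. In \cite{THR01} they embedded the major \cea's into $\TT$.
They also argued that the whole process should be regarded as the meaning of a
conditional, since a single probability says nothing about such matters as
independence or the frequency of being defined.

This raises the question of what the possible meanings are.

\begin{quote}
\emph{Which stochastic processes are conditional events, and how much of
temporal logic is needed to produce them?}
\end{quote}

A necessary condition is known: a conditional event is a projection of a finite
Markov chain without periodic ergodic classes \cite[Theorem 7]{TRH01}. We shall
see that it is not sufficient.

For languages the analogous question has a classical answer. By the theorems of
Sch\"utzenberger, McNaughton and Papert, and Kamp \cite{Sch65,MP71,Kam68}, a
regular language is definable in temporal logic iff its minimal automaton is
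counter-free. This is $\PSPACE$-complete to decide \cite{CH91}, and deeper
nesting of $\mathsf{Since}$ defines strictly more languages \cite{EW00}. None of
this answers our question. A law prescribes the output only, and leaves free
the input alphabet, the input probabilities and the function computed. There is
no given automaton whose minimization could be inspected.

The probabilistic literature answers neighboring questions. Projections of
arbitrary finite chains were characterized by Heller \cite{Hel65}; see
\cite{BP09} for a survey. Stationary mixing finite chains can be produced from
independent trials by finitary codes \cite{AJR79} or by coupling from the past
\cite{PW96}, but these rules are in general not definable in temporal logic.
The role of constant inputs is familiar from two settings. A function of a
bounded window of independent, identically distributed trials cannot be a
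proper coloring (see \cite[Proposition 2]{HL16}), and in symbolic dynamics the
sofic factors of full shifts are governed by Boyle's receptive fixed points
\cite{Boy83}. Both facts concern the set of possible sequences. That set turns
out not to determine whether a law is temporal.

Theorem~\ref{main} answers the question for all finite alphabets, without
assuming stationarity. The only cost of being counter-free is one loop in each
ergodic class of a suitable underlying chain. The existence of such a chain can
be read off the law, or off any other chain with the same output, and the
resulting decision problem is $\PSPACE$-complete (Theorem~\ref{pspace}). Unlike
for languages, nesting of $\mathsf{Since}$ adds nothing. The only unbounded
memory needed is of the kind used by the reverse embedding of $\PS$ in
\cite{THR01}: the truth value of $a$ at the last occurrence of $b$. For a
temporal output of a chain with one ergodic class, one such bit and a bounded
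window of trials are enough, however many states the chain has.

All our representations are exact. They are equalities of laws rather than
logical equivalences, and the experiment that we construct depends on the law
to be represented.

\section{The tools}

\subsection{$\TT$ and temporal laws}

Time starts at $0$. An \emph{experiment} is a finite set $\E$ of basic events
with an arbitrary probability on the set $\Omega=2^\E$ of atoms. Its
\emph{trials} $\omega_0,\omega_1,\dots$ are independent and identically
distributed (i.i.d.) according to this probability.

Formulas of $\TL$ are built from $\E$ by the Boolean connectives, $\PREV$ and
$\mathsf{Since}$. A basic event $a$ holds at time $t$ iff $a\in\omega_t$. The
formula $\PREV\varphi$ holds at $t$ iff $t>0$ and $\varphi$ holds at $t-1$. The
formula $\varphi\Since\psi$ holds at $t$ iff $\psi$ holds at some $s\le t$ and
$\varphi$ holds throughout $(s,t]$. A conditional $(\varphi|\psi)\in\TT$ takes
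values in $\trzy=\{0,1,\bot\}$: it has the value of $\varphi$ when $\psi$ holds,
and $\bot$ otherwise.

A \emph{window formula} is a formula without $\mathsf{Since}$. We put
\[\last(a|b):=(\lnot b)\Since(a\land b).\]
This is the formula that the reverse embedding of \cite{THR01} assigns to the
simple conditional $(a|b)$ of $\PS$.

\begin{definition}
Let $\Delta$ be a finite alphabet. A \emph{law} is a probability measure on the
set $\Delta^\infty$ of infinite sequences. It is \emph{temporal} if there are
an experiment, formulas $\varphi_1,\dots,\varphi_m\in\TL$ and a map
$F:\{0,1\}^m\to\Delta$ such that it is the law of the process obtained by
applying $F$, at every time, to the truth values of
$\varphi_1,\dots,\varphi_m$.

It is \emph{flat with $k$ conditionals} if this can be done with at most $k$ of
the $\varphi_i$ of the form $\last(a|b)$, where $a,b$ are window formulas, and
all other $\varphi_i$ window formulas. It is \emph{flat} if this holds for some
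$k$.
\end{definition}

We apply these adjectives to processes as well. For $\Delta=\trzy$ the temporal
laws are the laws of conditional events, and for $\Delta=\trzy^n$ they are the
joint laws of $n$ conditional events. Equivalently, they are the output laws of
counter-free Moore machines reading i.i.d.\ letters \cite[Theorem 4]{TRH01}.

\subsection{Measures on sequences}

Let $\nu$ be a finite measure on $\Delta^\infty$ and $w$ a word. We write
$\nu(w)$ for the measure of the set of sequences beginning with $w$, and $w\nu$
for the image of $\nu$ under prefixing by $w$. The measure $A\mapsto\nu(wA)$ is
denoted $w^{-1}\nu$. If $\nu(w)>0$, then $\nu^w=w^{-1}\nu/\nu(w)$ is the
conditional law of what follows $w$. The prefix of length $t$ of a sequence $y$
is $y_{<t}$. The total variation norm is $\|\cdot\|$, so that
$\|\nu\|=\nu(\Delta^\infty)$, and $\bigwedge$ is the greatest lower bound of
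measures.

\begin{theorem}[Blackwell and Dubins \cite{BD62}]\label{BD}
If a law $\lambda$ is absolutely continuous with respect to a law $\mu$, then
$\|\lambda^{y_{<t}}-\mu^{y_{<t}}\|\to0$ for $\lambda$-almost every $y$.
\end{theorem}

\subsection{Labeled Markov chains}\label{chains}

A \emph{labeled chain} consists of a finite set $I$ of states, an initial
distribution $\pi$, and nonnegative $I\times I$ matrices $M_\sigma$,
$\sigma\in\Delta$, whose sum is stochastic. From state $i$ it emits $\sigma$
and moves to $j$ with probability $M_\sigma(i,j)$. We always discard the states
that cannot be reached from $\pi$.

For a word $w$ let $M_w$ be the corresponding product of matrices, and let
$iw=\{j:M_w(i,j)>0\}$. A nonnegative row vector $u$ defines a measure $\mu_u$
by $\mu_u(w)=uM_w\mathbf 1$. For the unit vector $e_i$ we write $\mu_i$. The
\emph{output} of the chain is $\mu_\pi$. We have
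\begin{equation}\label{system}
\mu_i=\sum_{\sigma,j}M_\sigma(i,j)\,\sigma\mu_j\qquad(i\in I),
\end{equation}
and induction on the length of words shows that no other family of laws solves
\eqref{system}.

An \emph{ergodic class} is a closed set of mutually reachable states. A
\emph{loop} is a transition with $M_\sigma(o,o)>0$.

The outputs of labeled chains are precisely the laws of projections $h(X_t)$ of
ordinary finite Markov chains. In one direction, add a starting state and label
each transition into $j$ by $h(j)$. In the other, the successive pairs (emitted
letter, new state) form an ordinary Markov chain, which we call the \emph{pair
chain}. Both translations preserve the property that every ergodic class has a
loop.

\section{Loops, stuttering and pumping}

We introduce three conditions. The first is a property of a well chosen chain.

\begin{definition}
A labeled chain is \emph{looped} if each of its ergodic classes contains a
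loop. Equivalently, a loop can be reached from every state.
\end{definition}

The second is a property of the law. For $N\ge1$ put
\[\st_N(\nu)=\max_{\sigma\in\Delta}\
\Bigl\|\bigwedge_{n=0}^{N}(\sigma^n)^{-1}\nu\Bigr\|.\]
This is positive when, for some letter, the futures after $0,1,\dots,N$ copies
of that letter have a common part. Comparing densities, we get
\begin{equation}\label{lip}
|\st_N(\nu)-\st_N(\nu')|\le(N+1)\|\nu-\nu'\|.
\end{equation}

\begin{definition}
A law $\mu$ \emph{stutters} if, for every $N$ and $\mu$-almost every $y$,
\[\limsup_{t\to\infty}\ \st_N(\mu^{y_{<t}})>0.\]
\end{definition}

The third condition can be tested on any chain. It is a probabilistic relative
of the receptive fixed points of \cite{Boy83}.

\begin{definition}\label{pump}
An ergodic class $K$ is \emph{pumpable} if there are a state $i\in K$, words
$\alpha,\beta$, a letter $\sigma$ and a law $\nu$ with the following property.
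For every $n\ge0$ some probability vector $u_n$ satisfies
\[\supp u_n\subseteq i\alpha\sigma^n\beta\qquad\text{and}\qquad\mu_{u_n}=\nu.\]
\end{definition}

\begin{theorem}\label{main}
For a law $\mu$ over a finite alphabet the following are equivalent.
\begin{enumerate}
\item $\mu$ is temporal.
\item $\mu$ is flat.
\item $\mu$ is the output of a looped labeled chain.
\item $\mu$ is the output of a labeled chain, and $\mu$ stutters.
\item $\mu$ is the output of a labeled chain whose ergodic classes are all
pumpable.
\end{enumerate}
Suppose that these conditions hold, and take any labeled chain with output
$\mu$. Then all its ergodic classes are pumpable, and if there are $r$ of them,
$\mu$ is flat with $r+\lceil\log_2r\rceil$ conditionals. In particular, one
conditional suffices if $r=1$.
\end{theorem}

The proof occupies Sections~\ref{embedding} and~\ref{intrinsic}. The last
conditional cannot be removed in general, because window formulas have
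independent values at distant times.

\paragraph{Examples.}
Take the states $\mathbb Z/3$, a letter $x$ that adds $1$ and a letter $y$ that
subtracts $1$. Let $x$ have probability $p\in(0,1)$ in state $0$ and $1/2$ in
the other states. This chain is irreducible and aperiodic, and it can emit
every word. For $p=1/2$ its output is i.i.d., hence temporal. For $p\ne1/2$ it
is not temporal. Indeed, $i\alpha\sigma^n\beta$ is a single state, which runs
through all of $\mathbb Z/3$ as $n$ varies, and $\mu_0\ne\mu_1$.

Now add a letter $z$ acting by $0\mapsto1$, $1\mapsto0$, $2\mapsto0$, and give
all nine transitions arbitrary positive probabilities. There is still no loop.
However, $\beta=zxz$ sends every state to $0$. So the class is pumpable, and
the output is flat with one conditional.

\section{Embedding of Markov chains into $\TT$}\label{embedding}

In this section we show that the output of a looped chain is flat. Counting
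steps is not available to us, so the trials themselves must divide time into
blocks. Long blocks make the chain forget so much that one bit can carry the
rest. Where the trials fail to supply long blocks, the chain will be made to
use its loop. The difficulty is to do this without changing any probability.

\subsection{Processes with one latch}

All processes below have finite alphabets, and are extended to negative times
by a special blank symbol. A process $V$ is \emph{local in} $U$ if
\[V_t=F(U_{t-k},\dots,U_{t+k})\qquad(t\ge0)\]
for some fixed $k$ and $F$. This relation is transitive. Thanks to the blanks,
$F$ can treat the first few times differently from the others.

For a $\trzy$-valued process $C$, let $\latch(C)_t$ be the last value other
than $\bot$ among $C_0,\dots,C_t$, or $0$ if there is none. We say that a
process \emph{needs one latch} if it has the law of a process local in
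$(U,\latch(C))$, where $U$ is i.i.d.\ and $C$ is local in $U$.

If $V$ needs one latch, and $U'$ is i.i.d.\ and independent of $V$, then so
does every process local in $(V,U')$: just replace $U$ by $(U,U')$. In
particular, we may \emph{draw} at each time a fresh random symbol from a
distribution selected locally from a finite list. For this, $U'_t$ holds one
sample from each distribution on the list.

\begin{lemma}\label{syntax}
A process that needs one latch is flat with one conditional.
\end{lemma}
\begin{proof}
We have to remove the references to the future. Let $V$ be local in
$(U,\latch(C))$ and $C$ local in $U$, both with radius $k\ge1$, and put $m=2k$.
Let $C'_t=C_{t-k}$ for $t\ge k$ and $C'_t=\bot$ for $t<k$. The values of
$\latch(C)$ on $[t-k,t+k]$ are determined by $\latch(C')_t$ and the values of
$C$ on that interval. Hence $C'_t$ is a function of $U_{t-m},\dots,U_{t+m}$,
and $V_t$ is a function of these symbols and the single bit $\latch(C')_t$.

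Let $\Gamma_0=(U_0,\dots,U_{m-1})$, and let $\Gamma_1,\Gamma_2,\dots$ be
independent copies of $\Gamma_0$, independent of $U$. The variables
$\omega_t=(U_{t+m},\Gamma_t)$ are i.i.d. We encode their values as atoms and
take them as our trials. The symbols $U_{t-m},\dots,U_{t+m}$ are a function of
$\omega_{t-2m},\dots,\omega_t$. Indeed, $U_s$ is a part of $\omega_{s-m}$ if
$s\ge m$. If $0\le s<m$, it is a part of $\omega_0$, and is needed only when
$t<2m$.

Every Boolean function of $\omega_{t-2m},\dots,\omega_t$ is expressed by a
window formula, a blank at distance $j$ being expressed by
$\lnot\PREV^j\TRUE$. Let $a$ express $C'_t=1$ and let $b$ express
$C'_t\ne\bot$. Then $\latch(C')_t$ is the truth value of $\last(a|b)$ at $t$.
\end{proof}

\subsection{Chains with a positive column}

\begin{lemma}\label{column}
Let $S$ be a Markov chain on a finite set $J$, with transition matrix $P$ and
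any initial distribution. Suppose that some state $z$ satisfies $P(i,z)>0$ for
all $i\in J$. Then $S$ needs one latch.
\end{lemma}
\begin{proof}
Choose an integer $q$ with $P(i,z)\ge2/q$ for all $i$, and put $\eta=1/q$. Let
$Z$ be the stochastic matrix that sends every state to $z$. Then
\begin{equation}\label{split}
P=\eta Z+(1-\eta)R,
\end{equation}
where $R$ is stochastic and $R(i,z)\ge\eta$ for all $i$.

For a stochastic matrix $A$ put $g(j)=\min_iA(i,j)$. Call $A$ \emph{almost
constant} if
\[g(z)\ge\eta\qquad\text{and}\qquad\sum_jg(j)\ge1-\frac{\eta}{4|J|}.\]
Choose $L\ge1$ with $(1-\eta)^L\le\eta/(4|J|)$. Then $Z$ and all $R^\ell$ with
$\ell\ge L$ are almost constant. To see this, write $R=\eta Z+(1-\eta)R'$ with
$R'$ stochastic and expand the power. Every product containing $Z$ has equal
rows, and these products have total weight $1-(1-\eta)^\ell$. Those ending in
$Z$ are equal to $Z$, and have total weight $\eta$.

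\paragraph{Step 1: instructions.}
We add a second copy $*$ of the state $z$. Put $\bar j=j$ for $j\in J$, and
$\bar{*}=z$. Let $\Lambda_j$ be the point mass at $j$ for $j\ne z$, and let
$\Lambda_z$ be uniform on $\{z,*\}$. Write $\lambda_j=\Lambda_j(\{j\})$, which
is $1$ or $1/2$.

An \emph{instruction} is one of the following maps of $J\cup\{*\}$ to itself,
where $i,j\in J$:
\begin{itemize}
\item $\mathsf{set}_j$ sends everything to $j$;
\item $\mathsf{test}_{ij}$ sends $i$ to $j$ and everything else to $*$;
\item $\mathsf{drop}$ sends everything to $*$.
\end{itemize}
With an almost constant matrix $A$ we associate the random instruction $f$ with
\[\Pr(f=\mathsf{set}_j)=g(j)\lambda_j,\qquad
\Pr(f=\mathsf{test}_{ij})=\bigl(A(i,j)-g(j)\bigr)\frac{\lambda_j}{\lambda_i},\]
and $f=\mathsf{drop}$ otherwise. This makes sense: the first group of
probabilities has sum at most $1-g(z)/2\le1-\eta/2$, and the second has sum at
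most $2|J|\cdot\eta/(4|J|)=\eta/2$.

If $H$ has distribution $\Lambda_i$ and is independent of $f$, then for
$j\in J$
\[\Pr(f(H)=j)=g(j)\lambda_j+\lambda_i\bigl(A(i,j)-g(j)\bigr)
\frac{\lambda_j}{\lambda_i}=A(i,j)\lambda_j .\]
The remaining mass $A(i,z)/2$ goes to $*$. So $f(H)$ has distribution
$\sum_jA(i,j)\Lambda_j$. This is an intertwining in the sense of \cite{RP81}.

Now let $H_0$ have distribution $\sum_j\Pr(S_0=j)\Lambda_j$, and let
$H_k=f_k(H_{k-1})$, where the $f_k$ are associated with almost constant
matrices $A_k$, and $H_0,f_1,f_2,\dots$ are independent. By induction on $k$,
the conditional distribution of $H_k$ given $\bar H_0,\dots,\bar H_k$ is
$\Lambda_{\bar H_k}$, and $(\bar H_k)$ is a Markov chain with the successive
transition matrices $A_1,A_2,\dots$.

\paragraph{Step 2: cuts.}
We use markers, in the manner of \cite{Kri82}. Let the \emph{tags}
$T_0,T_1,\dots$ be i.i.d.\ and uniform on $\{1,\dots,qL\}$. For $t\ge1$, take
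the set of tags occurring at the nonnegative times in $[t-L,t-1]$, and pad it
with the smallest other tags to a set $G_t$ of exactly $L$ elements. Call $t$ a
\emph{reset} if $T_t\in G_t$. Given the earlier tags, this has probability
exactly $\eta$. Hence the indicators of resets are i.i.d.

Call $t>L$ a \emph{peak} if $[t-L,t+L]$ contains no reset and no tag greater
than $T_t$. The \emph{cuts} $0=t_0<t_1<\cdots$ are the time $0$, the resets and
the peaks. Being a cut is local in $T$. Two peaks at distance at most $L$ would
have equal tags, which would make the later one a reset. Therefore
\begin{equation}\label{long}
t_k-t_{k-1}>L\quad\text{whenever $t_k$ is a peak.}
\end{equation}

The gaps between cuts are bounded. Suppose that an interval of $2qL^2+1$
positive times contains no reset. Start in its middle and, as long as possible,
move to a position within distance $L$ that has a greater tag. This stops after
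at most $qL-1$ moves, at a position whose $L$-neighborhood lies in the
interval. That position is a peak.

\paragraph{Step 3: the simulation.}
Given the tags, let $S'$ be the Markov chain that starts like $S$ and moves
from time $t-1$ to $t$ by $Z$ if $t$ is a reset, and by $R$ otherwise. Since
the resets are i.i.d., \eqref{split} shows that the unconditional law of $S'$
is the law of $S$.

Given the tags, $(S'_{t_k})_k$ is a Markov chain whose $k$-th transition matrix
is $A_k=Z$ if $t_k$ is a reset, and $A_k=R^{t_k-t_{k-1}}$ if $t_k$ is a peak.
By \eqref{long}, all these matrices are almost constant. So we may generate
$S'_{t_k}$ as $\bar H_k$, drawing the instruction $f_k$ at time $t_k$. We
regard $H_0$ as the value of an instruction $f_0$, of type $\mathsf{set}$ or
$\mathsf{drop}$, drawn at time $0$.

Let $j_k=j$ if $f_k$ is $\mathsf{set}_j$ or $\mathsf{test}_{ij}$, and $j_k=*$
if $f_k=\mathsf{drop}$. Then $H_k\in\{j_k,*\}$. Put $C_t=\bot$ if $t$ is not a
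cut, and
\[C_{t_k}=\begin{cases}
1&\text{if $f_k=\mathsf{set}_j$ for some $j$,}\\
\bot&\text{if $f_k=\mathsf{test}_{ij}$ with $i=j_{k-1}$,}\\
0&\text{otherwise.}
\end{cases}\]
In the first case $H_k\ne*$. In the second, $H_k\ne*$ iff $H_{k-1}\ne*$. In
the third, $H_k=*$. Thus $H_k\ne*$ iff $\latch(C)_{t_k}=1$, and $H_k$ is
determined by $f_k$ and this bit. As the gaps are bounded, $C$ is local in the
i.i.d.\ data.

It remains to fill the gaps. Given the tags and all $S'_{t_k}$, the pieces of
$S'$ between consecutive cuts are independent. The distribution of the $k$-th
piece depends only on its length, its two endpoints and whether $t_k$ is a
reset. There are finitely many possibilities, so we may draw this piece at time
$t_k$. The resulting process is local in the i.i.d.\ data and $\latch(C)$.
\end{proof}

\subsection{Chains with a loop}

A chain with a loop need not be able to reach it in one step. We get around
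this by revealing the trajectory with a delay, which leaves room for a route to
the loop.

\begin{lemma}\label{loop}
Let $X$ be a Markov chain on a finite set $I$, with transition matrix $P$ and
any initial distribution. Suppose that a state $o$ with $P(o,o)>0$ is reachable
from every state. Then $X$ needs one latch.
\end{lemma}
\begin{proof}
Because of the loop, there is $D\ge1$ with $P^{n}(i,o)>0$ for all $i$ and all
$n\ge D$. Mark each time $t\ge1$ with $X_t=o$ independently with probability
$1/2$. For $t\ge D$ let $r(t)$ be the last marked time in $(t-D,t]$, or $t-D$
if there is none. The function $r$ is nondecreasing. Put
\[S_t=(X_{r(t)},\,t-r(t))\ \in\
J:=(I\times\{D\})\cup(\{o\}\times\{0,\dots,D-1\}).\]
Let $W_D$ be the word $X_0\dots X_{r(D)}$, and for $t>D$ let $W_t$ be the
possibly empty word $X_{r(t-1)+1}\dots X_{r(t)}$. These words have length at
most $D+1$.

Let $\GG_t$ be generated by the marks up to time $t$ and by
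$X_0,\dots,X_{r(t)}$. It determines $(S_s,W_s)$ for $D\le s\le t$. Consider an
atom of $\GG_t$ on which $S_t=(i,d)$. It specifies the states and marks up to
time $t-d$, with $X_{t-d}=i$, and in addition says only that the next $d$ times
are unmarked. So, given the atom, the marked chain from time $t-d$ on behaves
like the marked chain started at $i$ and conditioned to have no mark in its
first $d$ steps. The pair $(S_{t+1},W_{t+1})$ is determined by $(i,d)$ and the
first $d+1$ of these steps. Hence its conditional distribution given $\GG_t$
depends only on $S_t$, and not on $t$.

It follows that $(S_t)_{t\ge D}$ is a Markov chain on $J$. Moreover, given this
chain, the words $W_t$ are independent, the distribution of $W_D$ depends only
on $S_D$, and that of $W_{t+1}$ only on $(S_t,S_{t+1})$.

The probability of the transition from $(i,d)$ to $(o,0)$ is at least
$2^{-d-1}P^{d+1}(i,o)$. This is positive for every $(i,d)\in J$, since $d=D$ or
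$i=o$. By Lemma~\ref{column}, $(S_{t+D})_{t\ge0}$ needs one latch. Drawing the
words, we see that so does $(S_{t+D},W_{t+D})_{t\ge0}$.

Finally, let $t\ge D$ be least with $r(t)\ge n$. Then $n\le t\le n+D$, and
$X_n$ is the letter of $W_t$ that is followed by $r(t)-n$ further letters.
Since $t-r(t)$ is recorded in $S_t$, the process $X$ is local in
$(S_{t+D},W_{t+D})_{t\ge0}$.
\end{proof}

\begin{lemma}\label{flat}
The output of a looped labeled chain with $r$ ergodic classes is flat with
$r+\lceil\log_2r\rceil$ conditionals.
\end{lemma}
\begin{proof}
Let $K_1,\dots,K_r$ be the classes and $p_k>0$ the probability of entering
$K_k$. Condition the pair chain of Section~\ref{chains} on this event. If $P$
is its matrix and $h(s)$ the probability of the event from the state $s$, the
result is a Markov chain on $\{s:h(s)>0\}$ with transitions $P(s,s')h(s')/h(s)$.
A loop of $K_k$ gives a loop of this chain, reachable from all of its states.
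By Lemmas~\ref{loop} and~\ref{syntax}, the conditioned output is flat with one
conditional.

Take the product of the $r$ experiments so obtained. Add to each trial an
independent index $\xi_t$, equal to $k$ with probability $p_k$, and output at
all times the process number $\xi_0$. The index has $\lceil\log_2r\rceil$
binary digits. If $a$ expresses one of them, then $\last(a|\lnot\PREV\TRUE)$
expresses at all times the corresponding digit of $\xi_0$.
\end{proof}

\section{Intrinsic characterization of temporal laws}\label{intrinsic}

\subsection{Necessary conditions}

The first lemma is essentially contained in the proof of
\cite[Theorem 7]{TRH01}.

\begin{lemma}\label{necessary}
Every temporal law is the output of a looped labeled chain.
\end{lemma}
\begin{proof}
Let $V_t$ be the vector of truth values at time $t$ of all subformulas of the
defining formulas, and let $V_{-1}$ be the zero vector. Then
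$V_t=f(\omega_t,V_{t-1})$ for a fixed map $f$, because $\varphi\Since\psi$ is
equivalent to $\psi\lor(\varphi\land\PREV(\varphi\Since\psi))$. This gives a
labeled chain with the required output.

Fix an atom $\omega$ of positive probability, and iterate $f(\omega,\cdot)$
from any state. By induction on subformulas, every coordinate is eventually
constant. In particular, once $\varphi$ and $\psi$ are constant, the coordinate
of $\varphi\Since\psi$ is always set to the same value or always copied. So the
iteration reaches a loop.
\end{proof}

\begin{lemma}\label{stutter}
The output of a looped labeled chain stutters.
\end{lemma}
\begin{proof}
Let $\mu$ be the output, $O$ the set of states with a loop, and $p$ the least
probability of a loop. Let $X_t$ be the state after $t$ letters and $v_t$ its
conditional distribution given these letters $y_{<t}$. Then
$\mu^{y_{<t}}=\mu_{v_t}$. If $o$ has a loop labeled $\sigma$, then
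$(\sigma^n)^{-1}\mu_{v_t}\ge v_t(o)p^N\mu_o$ for all $n\le N$. Hence
\[\st_N(\mu^{y_{<t}})\ge p^N v_t(O)/|O|.\]
It suffices to show that the event $A=\{v_t(O)\to0\}$ has probability $0$.

There are $m$ and $\delta>0$ such that, from any state, the chain is in $O$
after exactly $m$ steps with probability at least $\delta$. The event $A$ is
determined by the output, so there are events $A_t$, determined by $y_{<t}$,
with $\Pr(A\mathbin{\triangle}A_t)\to0$. Then
\[\delta\Pr(A_t)\le\Pr(A_t\text{ and }X_{t+m}\in O)
=\mathbb E\bigl[\mathbf 1_{A_t}v_{t+m}(O)\bigr].\]
The right-hand side tends to $0$ by dominated convergence. So $\Pr(A)=0$.
\end{proof}

The second half of the next proof adapts an argument that Chen and Kiefer
\cite[Theorem 7]{CK14} used for pairs of laws.

\begin{lemma}\label{pumping}
If the output of a labeled chain stutters, then all ergodic classes of that
chain are pumpable.
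\end{lemma}
\begin{proof}
Let $\mu$ be the output, $K$ an ergodic class, $i\in K$ and $N=2^{|K|}$. Since
$i$ is reachable, there is a word $x$ such that $\lambda=x\mu_i$ is absolutely
continuous with respect to $\mu$. By Theorem~\ref{BD} and \eqref{lip},
$\lambda$ stutters too. In particular, there is a word $\alpha$ with
$\mu_i(\alpha)>0$ and $\st_N((\mu_i)^\alpha)>0$.

This means that for some letter $\sigma$ the vectors
$v_n=e_iM_{\alpha\sigma^n}$ satisfy $\bigwedge_{n=0}^N\mu_{v_n}\ne0$. Normalize
this measure to a law $\gamma$. It is absolutely continuous with respect to
each $\mu_{v_n}$, $n\le N$. By Theorem~\ref{BD} again, there is a sequence $y$,
all of whose prefixes have positive $\gamma$-measure, such that
\begin{equation}\label{merge}
\|(\mu_{v_n})^{y_{<t}}-\gamma^{y_{<t}}\|\to0\qquad(0\le n\le N).
\end{equation}

We have $(\mu_{v_n})^{y_{<t}}=\mu_{u_{n,t}}$, where $u_{n,t}$ is the
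normalization of $v_nM_{y_{<t}}$. Its support is $i\alpha\sigma^ny_{<t}$. Pass
to a subsequence of times along which $u_{n,t}$ converges to a probability
vector $u_n$ for every $n\le N$. The map $u\mapsto\mu_u$ is continuous in total
variation, so by \eqref{merge} all the $\mu_{u_n}$ are equal to one law $\nu$.
For a sufficiently large $t$ in the subsequence, $\supp u_n\subseteq\supp
u_{n,t}$ for all $n\le N$. Put $\beta=y_{<t}$.

This verifies Definition~\ref{pump} for $n\le N$. The other $n$ follow, because
$K$ has only $N$ subsets, and so every set $i\alpha\sigma^n$ already occurs for
some $n\le N$.
\end{proof}

\subsection{Creating a loop}

In a pumpable class, different runs $\sigma^n$ may be produced along quite
different paths. We take a small share of probability from each of them and
send it through one new loop.

\begin{lemma}\label{reroute}
If all ergodic classes of a labeled chain are pumpable, then there is a looped
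labeled chain with the same output and the same number of ergodic classes.
\end{lemma}
\begin{proof}
Fix a class $K$, with $i,\alpha,\beta,\sigma,\nu,u_n$ as in
Definition~\ref{pump}. An \emph{extension} of $K$ is a finite system of states
and labeled transitions, with no initial distribution, that contains $K$ with
its original transitions and in which $K$ is reachable from every state. Let
$\KK$ be the set of all measures $\mu_u$, where $u$ is a nonnegative vector on
some extension. It has three closure properties.
\begin{enumerate}
\item[(a)] $\KK$ is a convex cone, since two extensions can be glued along $K$.
\item[(b)] If $\rho\in\KK$, then $w\rho\in\KK$ for every word $w$.
\item[(c)] If $\rho\in\KK$, $w$ is nonempty and $0<\theta<1$, then
$\sum_{k\ge0}\theta^kw^k\rho\in\KK$.
\end{enumerate}
For (b) and (c) we may assume that $w$ is nonempty and $\rho=\mu_u$ with $u$ a
probability vector. Add a path of new states, beginning at $s$, that spells
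$w$. For (b), let its last transition lead to the distribution $u$. For (c),
let it lead to $u'=\theta e_s+(1-\theta)u$. Then
$\mu_{u'}=\theta w\mu_{u'}+(1-\theta)\rho$, so
$\mu_{u'}=(1-\theta)\sum_k\theta^kw^k\rho$. If $w$ is a single letter, the
construction for (c) creates a loop.

For $\kappa,\kappa'\in\KK$ write $\kappa\succeq\kappa'$ if
$\kappa-\varepsilon\kappa'\in\KK$ for some $\varepsilon>0$, and hence for all
smaller $\varepsilon>0$. This relation is transitive and is preserved by
prefixing. For fixed $\kappa$, the measures $\kappa'$ with
$\kappa\succeq\kappa'$ form a convex cone. Iterating \eqref{system} shows that
\begin{equation}\label{path}
\mu_s\succeq w\mu_j\qquad\text{if $s\in K$ and $j\in sw$.}
\end{equation}
Moreover, for nonempty $w$ and all sufficiently small $\theta>0$,
\begin{equation}\label{star}
\kappa\succeq w\kappa\ \text{ and }\ \kappa\succeq\kappa'
\quad\Longrightarrow\quad\kappa\succeq\sum_{k\ge0}\theta^kw^k\kappa'.
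\end{equation}
Indeed, for small $\theta$ we have $\kappa=\theta w\kappa+\theta\kappa'+\rho$
with $\rho\in\KK$. Iteration gives
$\kappa=\theta\sum_k\theta^kw^k\kappa'+\sum_k\theta^kw^k\rho$, and (c) applies.

Let $m=|K|$ and $p=m!$. Take $n$ with $m\le n<m+p$, and $j\in\supp u_n$. A path
from $i$ to $j$ labeled $\alpha\sigma^n\beta$ visits some state $s$ twice while
reading the first $m$ letters of $\sigma^n$. The length of this cycle divides
$p$. So for some $d\le n$
\[s\in i\alpha\sigma^d,\qquad s\in s\sigma^p,\qquad j\in s\sigma^{n-d}\beta.\]
By \eqref{path} and \eqref{star}, for all sufficiently small $c\in(0,1)$,
\[\mu_i\ \succeq\ \alpha\sigma^d\mu_s\ \succeq\
\sum_{k\ge0}c^{pk}\,\alpha\sigma^{n+pk}\beta\mu_j .\]
Fix one $c$ that works for the finitely many pairs $(n,j)$. Multiply the
right-hand side by $c^{n-m}u_n(j)$ and sum over these pairs. Since
$\sum_ju_n(j)\mu_j=\nu$ for every $n$, we obtain
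\[\mu_i\ \succeq\ \kappa_0:=\alpha\sigma^m\sum_{\ell\ge0}c^\ell\sigma^\ell\beta\nu .\]

Thus $\mu_i=\varepsilon\kappa_0+\rho$ with $\varepsilon>0$ and $\rho\in\KK$.
Represent $\kappa_0$ by applying the constructions (b), (c) and (b) to
$\nu\in\KK$, and glue this extension to one representing $\rho$. We get an
extension $K'$ and a probability vector $v$ on it with $\mu_v=\mu_i$. From the
support of $v$, a path of positive length through new states leads to a loop.

Add the new states of $K'$ to the chain. Then, for each letter $\tau$, replace
row $i$ of $M_\tau$ by $vM_\tau$, computed before the replacement. As
$\mu_i=\mu_v$, the old laws $\mu_s$ still solve \eqref{system}. By uniqueness,
no $\mu_s$ changes, and neither does the output. The state $i$ is still
reachable from all of $K'$, because a shortest path to $i$ uses no transition
out of $i$. The loop is now reachable from $i$. So the closed set $K'$ contains
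exactly one ergodic class, and that class contains a loop. Doing this for every
$K$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The implication $2\Rightarrow1$ is trivial, $1\Rightarrow3$ is
Lemma~\ref{necessary}, and $3\Rightarrow2$ is Lemma~\ref{flat}.
Lemmas~\ref{stutter}, \ref{pumping} and~\ref{reroute} give
$3\Rightarrow4\Rightarrow5\Rightarrow3$. If the conditions hold, then $\mu$
stutters, so Lemma~\ref{pumping} applies to every labeled chain with output
$\mu$. Lemmas~\ref{reroute} and~\ref{flat} then give the bound on the number of
conditionals.
\end{proof}

\section{Consequences for $\TT$ conditionals}

\subsection{Complexity}

\begin{theorem}\label{pspace}
It is $\PSPACE$-complete to decide whether the output of a labeled chain with
rational probabilities is temporal. The problem is $\PSPACE$-hard already for
irreducible chains over $\trzy$.
\end{theorem}
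\begin{proof}
For the upper bound we test each ergodic class $K$ for being pumpable. Let
$m=|K|$. Guess $i$ and $\sigma$. Guess $\alpha$ and $\beta$ letter by letter,
storing only the set $i\alpha$ and the positions of the nonzero entries of
$M_\beta$. We must decide whether the convex sets
\[Q_n=\{\mu_u: u\text{ is a probability vector},\
\supp u\subseteq i\alpha\sigma^n\beta\},\qquad 0\le n\le2^m,\]
have a common point. They lie in an affine space of dimension at most $m-1$.
By Helly's theorem, it is enough that every $m$ of them have a common point. We
can run through all $m$-tuples of indices and compute the corresponding sets of
states in polynomial space. The condition $\mu_u=\mu_{u'}$ is a system of
linear equations in $u,u'$ that is computable in polynomial time (see
\cite[Proposition 3]{CK14}). So each tuple requires one linear program. By
Savitch's theorem the problem is in $\PSPACE$.

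For the lower bound, let $\mathcal A_0,\dots,\mathcal A_{k-1}$, with $k\ge2$,
be deterministic finite automata over $\{a,b\}$. It is $\PSPACE$-complete to
decide whether they accept a common word \cite{Koz77}. Encode $w\in\{a,b\}^*$
by the word $\hat w$ that begins with $0$ and continues with $10$ for each $a$
and $\bot0$ for each $b$.

Our chain repeats independent rounds, each beginning and ending in a state
$i_0$. In a round it chooses $r\in\{0,\dots,k-1\}$ uniformly. It generates a
word $w$, choosing at each step among $a$, $b$ and stopping with equal
probabilities, and it emits $\hat w$ while simulating $\mathcal A_r$. If
$\mathcal A_r$ rejects $w$, the round ends with $\bot\bot$. If it accepts, the
round ends with $\bot^{2k+r+kg}$, where $g\ge0$ has probability $2^{-g-1}$.
This is an irreducible labeled chain of polynomial size. The maximal runs of
$\bot$ of length at least $2$ are exactly the ends of rounds. So the output
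determines the rounds and their words $w$.

If all the automata accept $w$, then $i_0\in i_0\hat w\bot^{2k}\bot^n$ for every
$n\ge0$, and the chain is pumpable.

Conversely, suppose it is pumpable. Prefixing $\alpha$ by a word that leads from
$i_0$ to $i$, we may assume $i=i_0$. Only $\bot$ is ever emitted twice in a row,
so $\sigma=\bot$. Choose a word $y$ containing $0$ with $\nu(y)>0$. Then
$\alpha\bot^n\beta y$ can be emitted from $i_0$ for every $n$. For $n\ge3$, the
displayed $\bot^n$ is a part of the complete final run of an accepting round.
The word $w$ of this round does not depend on $n$, and the length of the run is
$n$ plus a constant. All residues modulo $k$ occur among these lengths, so all
the automata accept $w$.
\end{proof}

\subsection{Dependent trials}

The calculus assumes that the trials are independent. We can now say exactly
when Markov dependence between trials can be eliminated by a substitution.

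\begin{corollary}
Let the trials form a Markov chain on $\Omega=2^\E$ with transition matrix $P$.
The following are equivalent.
\begin{itemize}
\item Every reachable ergodic class contains an atom $\omega$ with
$P(\omega,\omega)>0$.
\item There are $\TL$ formulas $\hat a$, $a\in\E$, over an experiment with
independent trials, such that the substitution $a\mapsto\hat a$ preserves the
joint law of every family of $\TT$ conditionals.
\end{itemize}
\end{corollary}
\begin{proof}
The values of all conditionals are determined by those of the basic events. So
the second item says exactly that the process of trials is temporal. By
Theorem~\ref{main}, it follows from the first. Conversely, label each
transition by its target. A pumpable class can emit $\sigma\sigma$ for some
$\sigma$, and then $\sigma$ is a state of the class with $P(\sigma,\sigma)>0$.
\end{proof}

\subsection{Re-conditioning in the product space \cea}

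The embeddings of $\PS$ in \cite{THR01} concern expressions without
re-conditioning. The sequence semantics of \cite{Fra76} interprets nested
expressions too, by looking into the future: $(e|e')$ holds at time $t$ iff
$e'$ holds at some time $s\ge t$, and $e$ holds at the first such $s$. Basic
events and Boolean connectives have their usual meaning. At time $0$ and
without nesting, this is the semantics of $\PS$.

\begin{corollary}
For every experiment and every finite set of arbitrarily nested expressions,
the joint process of their truth values in the sequence semantics is flat with
one conditional.
\end{corollary}
\begin{proof}
Let $V_t$ be the vector of truth values of all subexpressions at time $t$. The
value of $(e|e')$ at $t$ is that of $e$ if $e'$ holds at $t$, and otherwise its
own value at $t+1$. So $V_t=f(\omega_t,V_{t+1})$ for a fixed $f$, and
$\omega_t$ is independent of $V_{t+1},V_{t+2},\dots$. The Markov property is
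symmetric in time, so $V$ is a stationary Markov chain. It is ergodic, being a
stationary function of i.i.d.\ trials, and hence irreducible on its values of
positive probability.

For an atom $\omega$ of positive probability, $f(\omega,\cdot)$ maps this set
of values to itself. As in Lemma~\ref{necessary}, its iterates reach a fixed
point $v$, and then $\Pr(V_t=V_{t+1}=v)>0$. Now apply Lemmas~\ref{loop}
and~\ref{syntax}.
\end{proof}

\subsection{Closure properties}

\begin{corollary}\leavevmode
\begin{enumerate}
\item The time reversal of a stationary temporal law is temporal.
\item If the output of a labeled chain is absolutely continuous with respect to
a temporal law, then it is temporal.
\item For the output $Y$ of any labeled chain there is $m\ge1$ such that the
process of blocks $(Y_{mt},\dots,Y_{mt+m-1})_{t\ge0}$ is temporal.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Take a looped chain with the given output. By stationarity, the output does
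not change if we replace $\pi$ by the distribution of the state at any later
time, or by the Ces\`aro limit of these distributions. The chain then becomes a
stationary mixture of ergodic classes with loops. Its reversal has the same
classes and the same loops.

2. By Theorem~\ref{BD} and \eqref{lip}, stuttering passes to absolutely
continuous laws.

3. Choose a cycle in every ergodic class, and let $m$ be a common multiple of
their lengths. In the chain with the matrices $M_w$, $|w|=m$, every state on
these cycles has a loop, and one of these states is reachable from every state.
\end{proof}

\section{Summary}

We have described the semantic range of the temporal calculus of conditionals,
up to equality in law and with a free choice of the finite experiment.

\begin{itemize}
\item The laws of conditional events, and the joint laws of finitely many of
them, are exactly the projections of finite Markov chains with a loop in every
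ergodic class.
\item Among all projections of finite Markov chains, they are the ones that
stutter. For rational chains this is decidable, and $\PSPACE$-complete.
\item Each of these laws is produced by Boolean combinations of window formulas
and simple conditionals $\last(a|b)$ with window arguments. One such
conditional suffices if the law is the output of a chain with one ergodic
class.
\end{itemize}

\end{document}
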